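\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{A Short Proof of a Guaranteed-Cost Synchronization Criterion for Multiagent Networks with Dynamic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xi, Wang, Liu and Wang gave sufficient matrix conditions under which identical linear agents on a connected undirected graph synchronize by dynamic output feedback. With zero initial protocol states, the cost then stays within a given budget for every initial state that satisfies their budget inequality. This paper gives a short, self-contained proof of that theorem with the same hypotheses and gains. The proof rests on one identity: the derivative of the Lyapunov function plus the running cost is a matrix-weighted average of the two matrices assumed negative definite, evaluated at the signals of the agents. No modal decomposition, Schur complement or separate stability argument is needed. The same calculation proves the leader-following criterion for an undirected follower graph. It also bounds the leaderless cost for nonzero initial protocol states and for time-varying connected undirected graphs, provided that the matrix inequalities hold at the ends of an interval containing all nonzero Laplacian eigenvalues.
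\end{abstract}

\begin{IEEEkeywords}
Multiagent network, guaranteed cost, output feedback, dissipation inequality, matrix convex combination.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
\IEEEPARstart{N}{etworks} of identical linear agents are usually analyzed by diagonalizing the Laplacian matrix. This splits the network into one mode for the common motion and $N-1$ modes for the relative motions \cite{Fax,Li}. Synchronization then amounts to stability of the relative modes.

When the control energy is limited, a quadratic cost has to be bounded as well. Xi {\it et al.} \cite{Xi} considered a cost budget fixed in advance and a protocol that uses outputs of the agents rather than their states. Their main result, Theorem 1 of \cite{Xi}, is a design criterion in which the graph appears only through its smallest and largest nonzero Laplacian eigenvalues. Related criteria cover Lipschitz agents \cite{XiLip} and descriptor agents \cite{XiDes} under switching topologies. Jiao {\it et al.} \cite{Jiao} obtained output feedback protocols with a prescribed $H_2$ cost, and Namba \cite{Namba} recently treated coordination under input nonlinearities. The proofs in \cite{Xi,XiLip,Jiao,Namba} all pass through modal coordinates. Since the other works concern different protocols or costs, the proof in \cite{Xi} is the only earlier proof of its criterion known to us.

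Most of that proof is spent on two tasks: (i) carrying the dynamics and the cost into modal coordinates, and carrying the bound back; (ii) connecting the two assumed matrix inequalities to a stability inequality and a cost inequality for each mode, by a congruence, a Schur complement and convexity.

This paper shows that both tasks can be avoided. After its zero eigenvalue is shifted, the Laplacian matrix is an average of its two extreme nonzero eigenvalues with matrix weights $I_N-W$ and $W$. The same average of the two matrices in the hypothesis gives exactly the energy balance of the whole network. Synchronization and the cost bound follow together.

The criterion, the observer error and the Lyapunov function are due to \cite{Xi}, where the last two are written mode by mode. The tools are also classical. Integrating a Lyapunov inequality to bound a cost goes back to guaranteed-cost control and dissipativity \cite{Chang,Willems}. Kronecker-product Lyapunov functions in agent coordinates appear in \cite{Wu}, and the rank-one shift of a Laplacian matrix is a standard device (see \cite{Ghosh}). Averaging with matrix weights is the one-dimensional case of matrix convexity over a simplex (see \cite{Evert}). For conditions that are robust to changes of topology in a broader class of systems, see \cite{Eichler}. The contribution here is the shorter proof, which invokes no result from these works.

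Section \ref{sec2} sets up the problem, and Section \ref{sec3} proves the leaderless criterion. Section \ref{sec4} adapts the proof to networks with a leader. Section \ref{sec5} contains two examples that can be checked by hand, and Section \ref{sec6} concludes.

{\it Notations}: We write $I_n$ for the identity matrix of order $n$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\otimes$ for the Kronecker product. Inequalities between symmetric matrices refer to definiteness, and $*$ marks a block determined by symmetry. Sums without limits run from $1$ to $N$.

\section{Preliminaries and problem description}\label{sec2}

\subsection{Preliminaries on graphs and matrices}
Let $N\ge2$, and let $w_{ji}\ge0$ be the weight with which agent $j$ receives information from agent $i$, where $w_{jj}=0$. The Laplacian matrix $L$ is defined by $(Lv)_j=\sum_iw_{ji}(v_j-v_i)$. For a connected undirected graph, $L$ is symmetric, its kernel is spanned by $\mathbf 1$, and its other eigenvalues satisfy $0<\lambda_2\le\cdots\le\lambda_N$.

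Two facts of linear algebra are used. First, a symmetric matrix $H$ with eigenvalues in $[a,b]$ can be written as
\[
H=a(I_N-W)+bW,\qquad 0\le W\le I_N .
\]
Take $W=(H-aI_N)/(b-a)$ if $a<b$, and $W=0$ if $a=b$. Second, a Kronecker product of positive semidefinite matrices is positive semidefinite, because $F^TF\otimes G^TG=(F\otimes G)^T(F\otimes G)$.

\subsection{Problem description}
The agents are
\begin{equation}\label{agents}
\dot x_j=Ax_j+Bu_j,\quad y_j=Cx_j\quad(j=1,\dots,N),
\end{equation}
with $x_j\in\mathbf R^n$, $u_j\in\mathbf R^m$ and $y_j\in\mathbf R^d$. The protocol of \cite{Xi} is
\begin{equation}\label{protocol}
\begin{aligned}
\dot\phi_j&=A\phi_j+Bu_j+\eta_j,\qquad u_j=K_u\phi_j,\\
\eta_j&=K_\phi\sum_iw_{ji}\bigl(y_i-y_j-C(\phi_i-\phi_j)\bigr),
\end{aligned}
\end{equation}
where $\phi_j(0)=0$ unless stated otherwise. For symmetric $Q>0$ and $R>0$, the cost is $J_{\rm s}=\int_0^\infty(J_u+J_{x\phi})\,{\rm d}t$, with
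\[
J_u=\sum_ju_j^TRu_j,\qquad
J_{x\phi}=\sum_{i,j}w_{ji}\,\delta_{ji}^TQ\delta_{ji}
\]
and $\delta_{ji}=x_i-x_j-\phi_i+\phi_j$.

{\emph{Definition 1:}} Let a budget $J_{\rm s}^*>0$ and an initial state $x(0)=[x_1^T(0),\dots,x_N^T(0)]^T$ be given. Network \eqref{agents} is {\it guaranteed-cost synchronizable} by protocol \eqref{protocol} if some gains $K_u$ and $K_\phi$ have two properties. From every initial state, all $x_j(t)-c(t)$ tend to zero for some {\it synchronization function} $c(t)$. From the given initial state, $J_{\rm s}\le J_{\rm s}^*$.

{\emph{Remark 1:}} The definition in \cite{Xi} speaks of arbitrary bounded initial states in disagreement. However, the criterion there contains $x(0)$, and its proof bounds the cost for that $x(0)$. This dependence cannot be removed: the cost of a disagreeing initial state is positive, and it is multiplied by $s^2$ when $x(0)$ is multiplied by $s$. Definition 1 only makes the dependence explicit.

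\section{Guaranteed-cost synchronization for leaderless networks}\label{sec3}
In this section the graph is connected and undirected. We introduce the error variables, prove the design criterion, and then draw two corollaries from the proof.

Put
\begin{equation}\label{defs}
\begin{gathered}
c=\frac1N\sum_j(x_j-\phi_j),\qquad e_j=\phi_j-x_j+c,\\
H=[h_{ji}]=L+\lambda_2N^{-1}\mathbf 1\mathbf 1^T .
\end{gathered}
\end{equation}
The matrix $H$ is $L$ with its zero eigenvalue moved to $\lambda_2$, so its eigenvalues lie in $[\lambda_2,\lambda_N]$. Since $\sum_je_j=0$, the matrices $H$ and $L$ act identically on the errors. As $\delta_{ji}=e_j-e_i$ and the weights are symmetric, we have $\sum_j\eta_j=0$ and
\begin{equation}\label{coupling}
\eta_j=K_\phi C\sum_ih_{ji}e_i,\qquad
J_{x\phi}=2\sum_{i,j}h_{ji}e_j^TQe_i .
\end{equation}
Subtracting \eqref{agents} from \eqref{protocol} and averaging over $j$ therefore gives
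\begin{equation}\label{error}
\dot c=Ac,\qquad \dot e_j=Ae_j+\eta_j .
\end{equation}

{\emph{Theorem 1 (\cite[Theorem 1]{Xi}):}} Let the graph be connected and undirected, let $\phi_j(0)=0$ for all $j$, and let $J_{\rm s}^*>0$. Set
\[
\sigma=x^T(0)\bigl((I_N-N^{-1}\mathbf 1\mathbf 1^T)\otimes I_n\bigr)x(0).
\]
Suppose that symmetric matrices $P_x,\hat P_x,\hat P_\phi>0$ and a matrix $\hat K_u$ satisfy $P_x\hat P_x=I_n$, the budget inequality $\sigma P_x\le J_{\rm s}^*I_n$, and
\[
\hat\Xi_k=\begin{bmatrix}
\Xi_{11}&-\lambda_k\hat P_xC^TC&\hat K_u^TR\\
*&\Xi_{22}^k&0\\
*&*&-R
\end{bmatrix}<0\quad(k=2,N),
\]
where
\begin{align*}
\Xi_{11}&=A\hat P_\phi+\hat P_\phi A^T+B\hat K_u+\hat K_u^TB^T,\\
\Xi_{22}^k&=P_xA+A^TP_x+2\lambda_k(Q-C^TC).
\end{align*}
Then network \eqref{agents} is guaranteed-cost synchronizable by protocol \eqref{protocol}, with $K_u=\hat K_u\hat P_\phi^{-1}$ and $K_\phi=-\hat P_xC^T$.

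{\emph{Proof:}} Let $P_\phi=\hat P_\phi^{-1}$ and
\[
V=\sum_j\bigl(\phi_j^TP_\phi\phi_j+e_j^TP_xe_j\bigr),\qquad
z_j=\begin{bmatrix}P_\phi\phi_j\\ e_j\\ u_j\end{bmatrix},
\]
and stack the $z_j$ into a vector $z$. Then $V=z^T(I_N\otimes D)z$ with $D={\rm diag}\{\hat P_\phi,P_x,0\}$.

Write $\hat\Xi_k=M_0+\lambda_kM_1$ by collecting the terms that contain $\lambda_k$. Using $\hat K_uP_\phi\phi_j=u_j$, $P_xK_\phi=-C^T$ and $h_{ji}=h_{ij}$, we get
\begin{align}
z_j^TM_0z_j={}&2\phi_j^TP_\phi(A\phi_j+Bu_j)\notag\\
&+2e_j^TP_xAe_j+u_j^TRu_j,\label{M0}\\
\sum_{i,j}h_{ji}z_j^TM_1z_i={}&2\sum_j(P_\phi\phi_j+P_xe_j)^T\eta_j\notag\\
&+2\sum_{i,j}h_{ji}e_j^TQe_i .\label{M1}
\end{align}
Sum \eqref{M0} over $j$ and add \eqref{M1}. By \eqref{protocol}, \eqref{coupling} and \eqref{error}, the right-hand sides total $\dot V+J_u+J_{x\phi}$. Writing $H=\lambda_2(I_N-W)+\lambda_NW$ with $0\le W\le I_N$, we obtain the identity
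\begin{align}
\dot V+J_u+J_{x\phi}&=z^T(I_N\otimes M_0+H\otimes M_1)z\notag\\
&=z^T\bigl((I_N-W)\otimes\hat\Xi_2+W\otimes\hat\Xi_N\bigr)z.\label{identity}
\end{align}

Since $\hat\Xi_2$ and $\hat\Xi_N$ are negative definite, both are at most $-\alpha D$ for some $\alpha>0$. The weights $I_N-W$ and $W$ are positive semidefinite and sum to $I_N$, so
\begin{equation}\label{dissipation}
\dot V+J_u+J_{x\phi}\le-\alpha V .
\end{equation}
As $V$, $J_u$ and $J_{x\phi}$ are nonnegative, \eqref{dissipation} gives both $V(t)\le\exp(-\alpha t)V(0)$ and $J_{\rm s}\le V(0)$. The first bound shows that $x_j-c=\phi_j-e_j\to0$ from every initial state. Finally, $\phi_j(0)=0$ gives $\sum_j\|e_j(0)\|^2=\sigma$, and hence
\[
J_{\rm s}\le\sum_je_j^T(0)P_xe_j(0)\le\sigma\lambda_{\max}(P_x)\le J_{\rm s}^*.\qquad\Box
\]

{\emph{Remark 2:}} Three choices remove steps of the proof in \cite{Xi}.
\begin{enumerate}
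\item The weight $W$ applies the two hypotheses directly to the whole network. It replaces the passage to modal coordinates, the convexity argument for intermediate eigenvalues, and the passage back.
\item The vector $z_j$ contains $P_\phi\phi_j$ and $u_j$, so $\hat\Xi_k$ is used as given, with no congruence or Schur complement. Its last block row and column contribute $2u_j^TRu_j-u_j^TRu_j$, which is the control cost.
\item Centering $x_j-\phi_j$ and shifting $L$ dispose of the zero eigenvalue. The state need not be split into agreement and disagreement subsystems, and the mean protocol state need not be shown to vanish.
\end{enumerate}
In addition, the single inequality \eqref{dissipation} replaces the separate stability and cost calculations.

The calculation also gives the analysis criterion for prescribed gains.

{\emph{Corollary 1 (\cite[Corollary 1]{Xi}):}} In the setting of Theorem 1, let $K_u$ and $K_\phi$ be given. They have both properties in Definition 1 if there are symmetric $P_x,P_\phi>0$ with $\sigma P_x\le J_{\rm s}^*I_n$ and
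\[
\hat\Theta_k=\begin{bmatrix}
\Theta_{11}&\lambda_kP_\phi K_\phi C&K_u^TR\\
*&\Theta_{22}^k&0\\
*&*&-R
\end{bmatrix}<0\quad(k=2,N),
\]
where
\begin{align*}
\Theta_{11}={}&P_\phi(A+BK_u)+(A+BK_u)^TP_\phi,\\
\Theta_{22}^k={}&P_x(A+\lambda_kK_\phi C)\\
&+(A+\lambda_kK_\phi C)^TP_x+2\lambda_kQ .
\end{align*}

{\emph{Proof:}} Take $z_j=[\phi_j^T,e_j^T,u_j^T]^T$ and $D={\rm diag}\{P_\phi,P_x,0\}$, and write $\hat\Theta_k=M_0+\lambda_kM_1$. Then \eqref{M0} and \eqref{M1} hold as written, and the rest of the proof applies with $\hat\Theta_k$ in place of $\hat\Xi_k$. $\Box$

The assumption $\phi_j(0)=0$ entered the proof of Theorem 1 only in its last sentence, and $H$ was never differentiated. This yields the next statement, which also identifies the synchronization function.

{\emph{Corollary 2:}} Let the weights be piecewise continuous in time. Assume that at each time the graph is connected and undirected, with its nonzero Laplacian eigenvalues in a fixed interval $[a,b]$, $a>0$. Suppose that the matrix conditions of Theorem 1, apart from the budget inequality, hold with $a,b$ in place of $\lambda_2,\lambda_N$, and use the gains given there. Then, for arbitrary $x_j(0)$ and $\phi_j(0)$, every $x_j-c$ decays exponentially, and
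\begin{gather*}
c(t)=\frac1N\exp(At)\sum_j\bigl(x_j(0)-\phi_j(0)\bigr),\\
J_{\rm s}\le\sum_j\bigl(\phi_j^T(0)\hat P_\phi^{-1}\phi_j(0)+e_j^T(0)P_xe_j(0)\bigr).
\end{gather*}

{\emph{Proof:}} Use $H(t)=L(t)+aN^{-1}\mathbf 1\mathbf 1^T$. The definitions of $V$ and $\alpha$ do not involve the current graph. Thus $V$ is locally absolutely continuous and satisfies \eqref{dissipation} almost everywhere, which gives the decay and $J_{\rm s}\le V(0)$. The formula for $c$ follows from \eqref{error}. $\Box$

{\emph{Remark 3:}} For a fixed graph and $\phi_j(0)=0$, this is the synchronization function found in \cite[Corollary 2]{Xi}. Bounding the cost for nonzero initial protocol states is described as difficult in \cite[Remark 3]{Xi}. Here it requires no further calculation.

\section{Extensions to leader-following networks}\label{sec4}
Now let agent 1 be a leader, so that $w_{1i}=0$ for all $i$. Assume that $w_{ji}=w_{ij}$ for $i,j\ge2$ and that every follower can be reached from the leader. Let $L_f$ be $L$ without its first row and column. This matrix is symmetric, and
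\begin{equation}\label{grounded}
v^TL_fv=\frac12\sum_{i,j\ge2}w_{ji}(v_j-v_i)^2+\sum_{j\ge2}w_{j1}v_j^2 .
\end{equation}
Reachability gives $L_f>0$. Its eigenvalues $\lambda_2\le\cdots\le\lambda_N$ are the nonzero eigenvalues of the block triangular matrix $L$.

{\emph{Theorem 2 (\cite[Theorem 2 and Corollary 3]{Xi}):}} For this topology and $\phi_j(0)=0$, Theorem 1 and Corollary 1 hold with
\[
\sigma=\sum_{j\ge2}\|x_j(0)-x_1(0)\|^2,
\]
and the synchronization function is $x_1(t)$.

{\emph{Proof:}} Since $\eta_1=0$ and $\phi_1(0)=0$, we have $\phi_1\equiv0$ and $\dot x_1=Ax_1$. Replace \eqref{defs} by
\[
c=x_1,\quad e_j=\phi_j-x_j+c,\quad H={\rm diag}\{\lambda_2,L_f\}.
\]
Then $H$ is symmetric with eigenvalues in $[\lambda_2,\lambda_N]$, and $\sum_j\|e_j(0)\|^2=\sigma$. Equation \eqref{error} still holds, and so does the formula for $\eta_j$ in \eqref{coupling}, because $e_1=0$. Each edge from the leader occurs only once in the cost, so comparison with \eqref{grounded} gives
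\[
J_{x\phi}=2\sum_{i,j}h_{ji}e_j^TQe_i-\sum_{j\ge2}w_{j1}e_j^TQe_j .
\]
Thus the first equality in \eqref{identity} becomes ``$\le$''. Inequality \eqref{dissipation} and its consequences follow as before. $\Box$

\section{Illustrative examples}\label{sec5}
Consider three scalar agents with $A=0$, $B=C=R=1$, $Q=1/2$ and $x(0)=[1,0,-1]^T$. Choose $P_x=2$, $\hat P_x=1/2$, $\hat P_\phi=1$ and $\hat K_u=-1$, so that $K_u=-1$ and $K_\phi=-1/2$. Then
\[
-(M_0+\lambda M_1)=\begin{bmatrix}2&\lambda/2&1\\ \lambda/2&\lambda&0\\ 1&0&1\end{bmatrix}.
\]
The leading principal minors are $2$, $2\lambda-\lambda^2/4$ and $\lambda-\lambda^2/4$. Hence $\hat\Xi_k<0$ whenever $0<\lambda_k<4$.

{\bf Example 1:} ({\it Leaderless case}) For the path $1$--$2$--$3$ with unit weights, $\lambda_2=1$, $\lambda_3=3$ and $\sigma=2$. Theorem 1 certifies the budget $J_{\rm s}^*=4$. Solving the closed loop gives
\begin{align*}
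x(t)&=\bigl(2\exp(-t/2)-\exp(-t)\bigr)x(0),\\
\phi(t)&=\bigl(\exp(-t/2)-\exp(-t)\bigr)x(0),
\end{align*}
and $J_{\rm s}=1/3+2=7/3$. Every connected undirected graph on three vertices with unit weights has its nonzero Laplacian eigenvalues in $[1,3]$. By Corollary 2, the same budget is met under any piecewise constant switching among these graphs.

{\bf Example 2:} ({\it Leader-following case}) Let $w_{21}=w_{23}=w_{32}=1$, with all other weights zero. The eigenvalues of $L_f$ are $(3\pm\sqrt5)/2$, which lie in $(0,4)$, and $\sigma=5$. By Theorem 2, both followers converge to $x_1\equiv1$ within the budget $J_{\rm s}^*=10$.

\section{Conclusion}\label{sec6}
The leaderless and leader-following criteria of \cite{Xi} were derived, with unchanged hypotheses, from one calculation in the coordinates of the agents. The two matrix inequalities, averaged with the weights $I_N-W$ and $W$, form a dissipation inequality for the whole network, which gives exponential synchronization and the cost bound at once. The argument relies on the symmetry of $H$, so general directed topologies lie outside its scope, as they do in \cite{Xi}.

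\begin{thebibliography}{99}
\bibitem{Fax} J. A. Fax and R. M. Murray, ``Information flow and cooperative control of vehicle formations,'' {\it IEEE Trans. Autom. Control}, vol. 49, no. 9, pp. 1465--1476, 2004.
\bibitem{Li} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' {\it IEEE Trans. Circuits Syst. I}, vol. 57, no. 1, pp. 213--224, 2010.
\bibitem{Xi} J. Xi, C. Wang, H. Liu, and Z. Wang, ``Dynamic output feedback guaranteed-cost synchronization for multiagent networks with given cost budgets,'' {\it IEEE Access}, vol. 6, 2018; arXiv:1802.07923.
\bibitem{XiLip} J. Xi, Z. Fan, H. Liu, and T. Zheng, ``Guaranteed-cost consensus for multiagent networks with Lipschitz nonlinear dynamics and switching topologies,'' arXiv:1802.07916, 2018.
\bibitem{XiDes} J. Xi {\it et al.}, ``Limited-budget output consensus for descriptor multiagent systems with energy constraints,'' arXiv:1909.08345, 2019.
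\bibitem{Jiao} J. Jiao, H. L. Trentelman, and M. K. Camlibel, ``A suboptimality approach to distributed $H_2$ control by dynamic output feedback,'' {\it Automatica}, vol. 121, art. 109164, 2020.
\bibitem{Namba} T. Namba, ``Robust distributed sub-optimal coordination of linear agents with uncertain input nonlinearities,'' arXiv:2604.17934, 2026.
\bibitem{Chang} S. S. L. Chang and T. K. C. Peng, ``Adaptive guaranteed cost control of systems with uncertain parameters,'' {\it IEEE Trans. Autom. Control}, vol. 17, no. 4, pp. 474--483, 1972.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' {\it Arch. Ration. Mech. Anal.}, vol. 45, pp. 321--351, 1972.
\bibitem{Wu} C. W. Wu and L. O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' {\it IEEE Trans. Circuits Syst. I}, vol. 42, no. 8, pp. 430--447, 1995.
\bibitem{Ghosh} A. Ghosh, S. Boyd, and A. Saberi, ``Minimizing effective resistance of a graph,'' {\it SIAM Rev.}, vol. 50, no. 1, pp. 37--66, 2008.
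\bibitem{Evert} E. Evert, J. W. Helton, I. Klep, and S. McCullough, ``Extreme points of matrix convex sets, free spectrahedra and dilation theory,'' arXiv:1612.00025, 2016.
\bibitem{Eichler} A. Eichler, C. Hoffmann, and H. Werner, ``Robust control of decomposable LPV systems,'' {\it Automatica}, vol. 50, no. 12, pp. 3239--3245, 2014.
\end{thebibliography}

\end{document}
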